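# A Direct Proof of Nonparametric Policy Improvement via Expert Replay

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Improvement, Expert Demonstrations, Nonparametric Policies, Counterexamples.

## Summary

Castellano, Rezaei, Markowitz and Mallada (2025) state a policy improvement theorem for a policy that is greedy with respect to a Lipschitz lower bound built from expert trajectories. Their proof passes through a global policy evaluation inequality. We give a short proof that avoids this inequality. Both the inequality and the improvement theorem are false as stated, so some correction is unavoidable. We obtain every conclusion of the improvement theorem after excluding at most one value of the Lipschitz parameter. Strict improvement extends to an open ball when the dynamics are continuous and the rewards bounded.

## Contribution(s)

i) We prove policy improvement without policy evaluation.
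*Context:* The earlier route needs a Bellman inequality at every state and a comparison principle. Its valid versions (Castellano et al., 2025b; Pan et al., 2026) also restrict how fast the dynamics expand.

ii) We show that the original statements need correction.
*Context:* One-dimensional examples show that none of our three added conditions (no ties, continuity, bounded rewards) can simply be dropped.

## Abstract

We give an elementary proof of a corrected form of the nonparametric policy improvement theorem for deterministic Markov Decision Processes (MDPs). Each demonstration defines a cone, and the policy takes the action attached to the highest cone. Barring ties, each cone is highest near its own apex. The policy therefore replays the expert from stored states, and its value is continuous there. These two facts yield the theorem. Counterexamples account for the hypotheses we add.

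## 1 Introduction

Policy improvement theorems are usually proved by evaluating a policy and then appealing to monotonicity of the Bellman operator. Castellano et al. (2025a), abbreviated CRMM below, adapt this plan to continuous action spaces.[^1] From expert data they build a lower bound $V_{\rm lb}$ and a greedy policy $\pi$. Their Theorem 3.4 (policy evaluation) asserts $V_{\rm lb}\le V^\pi$ everywhere. From it they derive their main result, Theorem 3.5 (policy improvement): new demonstrations do no harm at the new states, and strictly help where the old policy was deficient.

The improvement theorem concerns the policy's value only at and near stored states. This paper shows that it can be proved there directly, with no global estimate.

We cannot prove the original statement verbatim, because a tie between two demonstrations can make it false (Example 4.2). What we prove is the following.

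**Contributions:** Section 5 compares these results with earlier work.

- *Policy improvement:* Under the assumptions of CRMM, all conclusions of their Theorem 3.5 hold unless $L$ equals the least Lipschitz constant of $V^\star$ (Theorem 3.3(i)).
- *Improvement on a ball:* CRMM claim strict improvement on a subset in their main text and on a neighborhood in their supplement. We prove the stronger reading for continuous dynamics and bounded rewards (Theorem 3.3(ii), and Theorem B.1 for infinite datasets). It can fail without either condition.
- *Policy evaluation:* We refute their Theorem 3.4, and show that the threshold on $L$ that comes from the argument of Pan et al. (2026) is sharp.

[^1]: Our numbering and criticism refer to the review version of CRMM. We have not checked them against the proceedings text.

## 2 Problem setup

The state space $\mathcal S$ and action space $\mathcal A$ are subsets of normed spaces, and balls are taken relative to $\mathcal S$. Fix a reward $r$, a discount $\gamma\in(0,1)$ and a parameter $L>0$.

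**Assumption 2.1** (Deterministic MDP). Action $a$ moves state $s$ to $f(s,a)$.

A policy $\pi:\mathcal S\to\mathcal A$ has value

$$V^\pi(s)=\sum_{t\ge0}\gamma^t r(x_t,\pi(x_t)),\qquad x_0=s,\quad x_{t+1}=f(x_t,\pi(x_t)).$$

We take such sums to be well defined in $[-\infty,\infty)$, and fix an optimal policy $\pi^\star$ with finite value $V^\star$. Put $Q^\star(s,a)=r(s,a)+\gamma V^\star(f(s,a))$, so that $V^\star(s)=\max_aQ^\star(s,a)$.

**Additional assumptions** The only regularity that CRMM require is the following. We say explicitly when we use it.

**Assumption 2.2** (Lipschitz $Q^\star$). For all states $s,x$ and actions $a,b$,

$$|Q^\star(s,a)-Q^\star(x,b)|\le L(\|s-x\|+\|a-b\|).$$

Under this assumption $V^\star$ is a maximum of $L$-Lipschitz functions. Its least Lipschitz constant, which we call $\ell$, therefore satisfies $\ell\le L$.

**Bounds from data** A *dataset* is a nonempty list $\mathcal D=\{(s_i,a_i,Q_i)\}_i$ with distinct states, where $a_i=\pi^\star(s_i)$ and $Q_i=V^\star(s_i)$. We call the $s_i$ *stored states*. Define the *cones* $c_i$ and their envelope by

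$$c_i(s)=Q_i-L\|s-s_i\|,\qquad V_{\rm lb}(s)=\max_i c_i(s).\tag{1}$$

Countably infinite lists are allowed, provided this maximum is attained at every state. The envelope is $L$-Lipschitz because each cone is.

## 3 Nonparametric policies

We recall the policy, name the condition that the original statement lacks, and state the main theorem.

**Definition 3.1** (Nonparametric policy). Let $i(s)$ be the smallest index attaining the maximum in (1). Set $\pi(s)=a_{i(s)}$.

This is the policy of CRMM, including their tie-breaking rule. They maximize $\max_i\{c_i(s)-L\|a-a_i\|\}$ over $a$, and the maximizers are exactly the actions attached to the highest cones.

**Definition 3.2** (Consistent and tie-free datasets). A dataset is *consistent* if every $f(s_i,a_i)$ is a stored state. It is *tie-free* if

$$|Q_i-Q_k|<L\|s_i-s_k\|\qquad\text{for all } i\ne k.\tag{2}$$

Consistency is required by CRMM. Condition (2) is our addition, and it can be checked from the data. Assumption 2.2 already gives (2) with $\le$ in place of $<$, and gives (2) itself whenever $L>\ell$. So (2) excludes at most one of the values of $L$ that CRMM allow.

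**Policy improvement** For $\mathcal D\subset\mathcal D'$, let $V'_{\rm lb}$ and $\pi'$ be built from $\mathcal D'$. Call a state *new* if it is stored in $\mathcal D'$ but not in $\mathcal D$.

**Theorem 3.3** (Policy improvement). *Let $\mathcal D\subset\mathcal D'$ be consistent datasets, with $\mathcal D'$ tie-free.*

*i) We have*

$$V_{\rm lb}\le V'_{\rm lb}\ \text{ on }\mathcal S,\qquad V^\pi\le V^{\pi'}\ \text{ at every new state}.\tag{3}$$

*Suppose that $s'$ is new and $\mathcal B$ is an open ball about $s'$ with $\sup_{\mathcal B}V^\pi<V^\star(s')$. Then there is a set $N$, with $s'\in N\subset\mathcal B$, such that*

$$V_{\rm lb}<V'_{\rm lb}\quad\text{and}\quad V^\pi<V^{\pi'}\qquad\text{on }N.\tag{4}$$

*ii) Suppose also that $\mathcal D'$ is finite, $r$ is bounded, and $f(\cdot,a_k)$ and $r(\cdot,a_k)$ are continuous at $s_k$ for each entry of $\mathcal D'$. Then $N$ can be taken to be an open ball about $s'$.*

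*Proof.* See Supplementary Material A.1. □

The theorem does not need Assumption 2.2. When that assumption holds, the identity $r=Q^\star-\gamma V^\star\circ f$ shows that continuity of $r$ follows from that of $f$. It also shows that $r$ is bounded whenever $\mathcal S$ and $\mathcal A$ are. Supplementary Material B extends (ii) to infinite datasets.

**What has been simplified?** The shortest valid earlier route that we know has three stages:

1. Establish a Bellman inequality for $V_{\rm lb}$ at every state (Pan et al., 2026).
2. Convert it to $V_{\rm lb}\le V^\pi$ by a comparison principle.
3. Compare the new cone with the old value on $\mathcal B$ (CRMM, Supplement A.4).

Our proof removes the first two stages. It reads (2) as saying that each cone is strictly highest at its own apex, which gives (i) at once. Part (ii) adds only that uniform limits preserve continuity. No Bellman equation or Lipschitz constant of the dynamics appears. In exchange, we do not obtain a formula for the radius of $N$.

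**What remains of policy evaluation?** Supplement A.3 of CRMM correctly derives, for $i=i(s)$,

$$r(s,a_i)+\gamma V_{\rm lb}(f(s,a_i))-V_{\rm lb}(s)\ \ge\ \gamma\,(V_{\rm lb}-V^\star)(f(s,a_i)).$$

It then uses consistency to set the right side to zero. But consistency gives $V_{\rm lb}=V^\star$ at $f(s_i,a_i)$, whereas the right side is evaluated at $f(s,a_i)$. Example 4.1 shows that this gap cannot be closed under Assumption 2.2 alone.

The following repair is essentially the exact-expert case of Pan et al. (2026, Theorem 1), and we claim no novelty for it. We include it because, under its stronger hypotheses on the MDP, improvement survives ties and unbounded rewards. Theorem 3.3 does not use it.

**Proposition 3.4** (Policy evaluation). *Suppose that, for every $a$, the map $r(\cdot,a)$ is $L_r$-Lipschitz and $f(\cdot,a)$ is $L_f$-Lipschitz, with*

$$L\ge L_r+\gamma L_fL.\tag{5}$$

*Then every consistent dataset with $\sup_iQ_i<\infty$ satisfies, at every state $s$,*

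$$V_{\rm lb}(s)\le r(s,\pi(s))+\gamma V_{\rm lb}(f(s,\pi(s))),\qquad V_{\rm lb}(s)\le V^\pi(s)\le V^\star(s).\tag{6}$$

*For two such datasets $\mathcal D\subset\mathcal D'$, tie-free or not, the conclusions of Theorem 3.3(i) hold with $N$ an open ball.*

*Proof.* See Supplementary Material A.2. □

## 4 Counterexamples

Every example below satisfies Assumptions 2.1 and 2.2 and uses finite, consistent datasets. Throughout, $\mathcal D=\{(0,0,0)\}$, so $\pi\equiv0$ and $V_{\rm lb}(s)=-L|s|$.

Examples 4.1, 4.3 and 4.4 have $\mathcal S=\mathcal A\subset\mathbb R$ and $r(s,a)=-|s-a|$. For any $f$, this gives $\pi^\star(s)=s$, $V^\star=0$ and $Q^\star=r$. Assumption 2.2 then holds for every $L\ge1$. In these three examples, $\mathcal D'$ adds the entry $(1,1,0)$, and $\mathcal B$ is the ball of radius $1/2$ about $s'=1$. Note that $\pi'(s)=1$ for $s>1/2$.

**Example 4.1** (Policy evaluation fails). Let $\mathcal S=[0,1]$ and $f(s,a)=\min\{\kappa s,1\}$, with $\kappa>0$. If $\kappa=L=1$, then

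$$V^\pi(s)=-\frac{s}{1-\gamma}<-s=V_{\rm lb}(s)\qquad(s>0),$$

which contradicts Theorem 3.4 of CRMM. For general $\kappa$, monotone convergence gives

$$\sup_{s>0}\frac{-V^\pi(s)}{s}=\sup_{s>0}\sum_{t\ge0}\gamma^t\min\{\kappa^t,1/s\}=\sum_{t\ge0}(\gamma\kappa)^t.$$

Thus $V_{\rm lb}\le V^\pi$ holds everywhere exactly when $L\ge1+\gamma\kappa L$. This is (5) with $L_r=1$ and $L_f=\kappa$, so (5) is sharp.

If $\gamma\kappa\ge1$, evaluation fails for every $L$. Both parts of Theorem 3.3 still apply to $\mathcal D\subset\mathcal D'$, so the direct proof covers cases that the evaluation route cannot.

**Example 4.2** (A tie breaks policy improvement). Let $\mathcal S=[0,3]$, $\mathcal A=[0,1]$, $L=1$ and $W(s)=-\min\{s,1\}$. Writing $z_+=\max\{z,0\}$, set

$$f(s,a)=\min\{(3-2a)s,\,3\},\qquad r(s,a)=W(s)-\gamma W(f(s,a))-a(s-2)_+.$$

Both maps are bounded and Lipschitz. The return of a trajectory with states $x_t$ and actions $u_t$ telescopes to

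$$W(x_0)-\sum_{t\ge0}\gamma^tu_t(x_t-2)_+.$$

Hence $V^\star=W$ and $Q^\star(s,a)=W(s)-a(s-2)_+$, which is 1-Lipschitz in each variable. Let $\pi^\star$ be the optimal policy that plays $1$ at states $1$ and $2$, and $0$ elsewhere. Take

$$\mathcal D'=\big((0,0,0),\ (1,1,-1),\ (2,1,-1)\big).$$

Each stored state is fixed by its stored action, so both datasets are consistent.

At the new state $1$, the cones have heights $-1,-1,-2$. The tie goes to the first entry, so $\pi'$ plays $0$ and moves to state $3$. There the heights are $-3,-3,-2$, so $\pi'$ plays $1$ and stays at $3$ forever. Consequently

$$V^{\pi'}(1)=-1-\frac{\gamma}{1-\gamma}<-1=V^\pi(1).$$

This violates (3), and hence Theorem 3.5 of CRMM.

**Example 4.3** (Discontinuous dynamics). Let $\mathcal S=[0,1]$ and $\gamma=3/4$. Set $f(1,1)=1$, and $f(s,a)=2a/3$ otherwise. Then $V^\pi(s)=-s$, so $\sup_{\mathcal B}V^\pi=-1/2<V^\star(1)$. From any $s\in(1/2,1)$, the policy $\pi'$ moves to $2/3$ and stays there. Thus

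$$V^{\pi'}(s)=-(1-s)-\frac{\gamma}{3(1-\gamma)}=s-2<V^\pi(s).$$

The data are tie-free and the rewards bounded, yet the policy gets worse at every point of $\mathcal B$ except $s'$.

**Example 4.4** (Unbounded rewards). Let $\mathcal S=\mathbb R$, $\gamma=1/2$ and $f(s,a)=a+2a(s-a)$. Then $V^\pi(s)=-|s|$, and again $\sup_{\mathcal B}V^\pi=-1/2<V^\star(1)$. From $s>1$, the policy $\pi'$ visits $x_t=1+2^t(s-1)$, so $V^{\pi'}(s)=-\infty$. The data are tie-free and the dynamics smooth, yet (4) holds on no ball about $s'$.

## 5 Related Work

**Nonparametric Policy Improvement.** The policy, the notion of consistency and the form of the improvement theorem are due to CRMM. Their Supplement A.4 also asserts, without argument, that $V^{\pi'}=V^\star$ at new states, and uses this for (3). We supply a condition that makes this identity true. We then observe that the same condition yields (4), for which they invoke policy evaluation.

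**Evaluation Inequalities.** Fonteneau et al. (2010) choose actions by maximizing a data-based lower bound on the return of a deterministic Lipschitz system. For the policy studied here, Castellano et al. (2025b) give an evaluation inequality in a cost setting. It requires $\gamma L_f<1$ and a cone slope of at least $(1+\gamma L_f)/(1-\gamma L_f)$ times the Lipschitz constant of the optimal cost. Pan et al. (2026) treat non-expert data by comparing stage costs directly. Our proof of Proposition 3.4 condenses their computation.

**Regularity of Value Functions.** Deducing continuity of a discounted value from uniform convergence is standard, and Maran et al. (2023) give quantitative Hölder estimates. Here the policy is generally discontinuous, and we use its continuity only along stored trajectories. The saturating map of Example 4.1 is a known source of non-Lipschitz values; see, e.g., Haußmann et al. (2026). Example 4.2 uses potential-based reward shaping (Ng et al., 1999). Identity (9) below is the deterministic form of the performance difference identity (Kakade & Langford, 2002).

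## 6 Conclusion

Nonparametric policy improvement follows from the fact that, without ties, the policy copies the expert's action near each stored state. Global policy evaluation is a separate claim that needs quantitative control of the dynamics. The suboptimality certificates of CRMM (their Proposition 3.7 and Theorem 4.1) rely on that claim, so they require a further hypothesis such as (5).

## References

Agustin Castellano, Sohrab Rezaei, Jared Markowitz, and Enrique Mallada. Nonparametric policy improvement in continuous action spaces via expert demonstrations. In *Reinforcement Learning Conference*, pp. 1158–1179, 2025a. Review version: mallada.ece.jhu.edu/pubs/2025-Preprint-CRMM.pdf.

Agustin Castellano, Shijie Pan, and Enrique Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025b.

Raphael Fonteneau, Susan A. Murphy, Louis Wehenkel, and Damien Ernst. A cautious approach to generalization in reinforcement learning. In *International Conference on Agents and Artificial Intelligence*, 2010.

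Manuel Haußmann, Mustafa Mert Çelikok, and Melih Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Davide Maran, Alberto Maria Metelli, and Marcello Restelli. Tight performance guarantees of imitator policies with continuous actions. In *AAAI Conference on Artificial Intelligence*, 2023. arXiv:2212.03922.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

Shijie Pan, Agustin Castellano, and Enrique Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity. arXiv:2609.22828, 2026.

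# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 3.3

**Statement:** Consistent, tie-free data satisfy (3) and (4). Under the hypotheses of (ii), (4) holds on a ball.

*Proof.* Indices range over $\mathcal D'$. By (2), each cone is strictly highest at its own apex:

$$c_i(s_k)<Q_k=c_k(s_k)\qquad(i\ne k).\tag{7}$$

*i)* By (7), $\pi'(s_k)=a_k=\pi^\star(s_k)$. By consistency, the next state is again stored. So $\pi'$ and $\pi^\star$ generate the same trajectory from $s_k$, and

$$V^{\pi'}(s_k)=V^\star(s_k)\ge V^\pi(s_k).$$

At $s'$ this inequality is strict by hypothesis. Also $V_{\rm lb}\le V'_{\rm lb}$, since the latter is a maximum over more cones. This too is strict at $s'$, where the unique highest cone does not come from $\mathcal D$. Thus (3) holds, and (4) holds with $N=\{s'\}$.

*ii)* There are finitely many cones, so $c_k$ remains strictly highest near $s_k$. Hence $V_{\rm lb}<V'_{\rm lb}$ near $s'$, and $\pi'\equiv a_k$ near each $s_k$. The maps

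$$F(s)=f(s,\pi'(s)),\qquad R(s)=r(s,\pi'(s))$$

are therefore continuous at stored states. Since $F$ sends stored states to stored states, every term of

$$V^{\pi'}=\sum_{t\ge0}\gamma^t\,R\circ F^t$$

is continuous at $s'$. The series converges uniformly because $r$ is bounded, so $V^{\pi'}$ is continuous at $s'$. Its value there is $V^\star(s')>\sup_{\mathcal B}V^\pi$. Hence (4) holds on a sufficiently small ball about $s'$. □

### A.2 Proof of Proposition 3.4

**Statement:** Condition (5) implies (6), together with improvement on a ball.

*Proof.* By (5), the function $h_i(s)=r(s,a_i)+\gamma V_{\rm lb}(f(s,a_i))$ is $L$-Lipschitz. With $s_j=f(s_i,a_i)$, we have

$$h_i(s_i)\ge r(s_i,a_i)+\gamma Q_j=Q_i.$$

Therefore $h_i\ge c_i$ everywhere. Taking $i=i(s)$ gives the first inequality in (6). Iterating it along the trajectory $x_t$ of $\pi$ from $s$ gives

$$V_{\rm lb}(s)\le\sum_{t<T}\gamma^tr(x_t,\pi(x_t))+\gamma^T\sup_iQ_i.$$

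Let $T\to\infty$ to obtain $V_{\rm lb}\le V^\pi$. Optimality gives $V^\pi\le V^\star$.

The rest follows CRMM. As before, $V_{\rm lb}\le V'_{\rm lb}$. At a new state $s_k$ we have $V^\pi(s_k)\le Q_k\le V'_{\rm lb}(s_k)\le V^{\pi'}(s_k)$, which proves (3). Put $M=\sup_{\mathcal B}V^\pi$. For $s\in\mathcal B$ with $L\|s-s'\|<V^\star(s')-M$,

$$V_{\rm lb}(s)\le V^\pi(s)\le M<V^\star(s')-L\|s-s'\|\le V'_{\rm lb}(s)\le V^{\pi'}(s).$$

This chain contains both inequalities in (4). □

## B Policy improvement with infinite datasets

A finite consistent dataset contains only eventually periodic trajectories, so infinite datasets are also of interest. Theorem 3.3(i) already covers them. Part (ii) needs a different argument, since stored states may accumulate and the policy need not be locally constant.

**Theorem B.1.** *In the setting of Theorem 3.3(i), suppose that Assumption 2.2 holds, $L>\ell$, and $r$ is bounded. Suppose that $\|f(s,a_i)-f(s_i,a_i)\|\to0$ as $\|s-s_i\|\to0$, uniformly over the entries of $\mathcal D'$. Then $N$ can be taken to be an open ball about $s'$.*

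The continuity hypothesis holds, for instance, if $f$ is continuous and $\mathcal S\times\mathcal A$ is compact.

*Proof.* Indices refer to $\mathcal D'$. Put $g=V^\star-V'_{\rm lb}$. For each $k$, the quantity

$$V^\star(x)-c_k(x)=V^\star(x)-V^\star(s_k)+L\|x-s_k\|$$

lies between $(L-\ell)\|x-s_k\|$ and $2L\|x-s_k\|$. Its minimum over $k$ is $g(x)$, attained at $i(x)$. So

$$(L-\ell)\|x-s_{i(x)}\|\le g(x)\le2L\|x-s_k\|\qquad\text{for all }k.\tag{8}$$

Let $x_t$ be the trajectory of $\pi'$ from $s$, and let $s\to s'$. We claim that $g(x_t)\to0$ for each fixed $t$. For $t=0$ this follows from (8). Assume it for $t$, and write $i=i(x_t)$. The left side of (8) gives $\|x_t-s_i\|\to0$, hence $\|x_{t+1}-f(s_i,a_i)\|\to0$. Since $f(s_i,a_i)$ is stored, the right side of (8) gives $g(x_{t+1})\to0$.

Now put $e(x)=V^\star(x)-Q^\star(x,\pi'(x))$. Assumption 2.2 gives $Q^\star(x,a_i)\ge c_i(x)$, so $0\le e\le g$. Because $r$ is bounded, so are $V^\star$ and $e$. Telescoping yields

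$$V^\star(s)-V^{\pi'}(s)=\sum_{t\ge0}\gamma^te(x_t).\tag{9}$$

By dominated convergence, the right side tends to zero as $s\to s'$. Since $V^\star$ is continuous, $V^{\pi'}(s)\to V^\star(s')>\sup_{\mathcal B}V^\pi$. Finally, $V'_{\rm lb}-V_{\rm lb}$ is continuous, and it is positive at $s'$ by Theorem 3.3(i). Both inequalities in (4) therefore hold on a ball about $s'$. □
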